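# A Logarithmic Corrective Cycle for Strongly Convex ℓ₁-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrected block active-set method of Byrd, Chin, Nocedal and Oztoprak generates descent directions for strictly convex quadratic ℓ₁-regularized problems. In n variables, however, one iteration may require n − 1 corrections, and the method may cycle. We propose a different corrective mechanism, valid for any smooth, strongly convex loss with known curvature bounds of ratio κ. After O(log n) corrections and a single subspace minimization, it yields a point at which every predicted sign is correct and which attains any prescribed fraction, less than one, of the largest possible decrease. For a fixed fraction, the corrections cost O(√κ log(2κ) log n) gradient evaluations. No nondegeneracy assumption is made. We also show that, for n ≥ κ³⁰, a deterministic first-order method needs more than (√κ − 1)(ln n)/16 − 2 evaluations in the worst case to find a correct sign prediction that gives any decrease. Hence, for fixed κ > 1, the dependence on n is optimal among such methods.

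## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^n}\ \phi(x)\stackrel{\rm def}{=}f(x)+\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$, and $f$ is differentiable and satisfies

$$\tfrac m2\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le \tfrac L2\|z-x\|^2\quad\text{for all }x,z, \tag{1.2}$$

with known constants $0<m\le L$. We write $\kappa=L/m$ and denote the solution by $x^*$.

An active-set method predicts a sign pattern $s\in\{-1,0,1\}^n$ and computes the subspace minimizer

$$x[s]=\operatorname{argmin}\{f(x)+\mu s^Tx:\ x_i=0\text{ whenever }s_i=0\}. \tag{1.3}$$

For quadratic $f$, this requires one linear system. We call the pattern $s$, and the point $x[s]$, *consistent* if $\operatorname{sgn}x[s]=s$. The question addressed here is how much work it takes to correct a prediction until it is consistent, without losing the decrease in $\phi$.

Byrd, Chin, Nocedal and Oztoprak [2] correct the predictions made for the variables that are currently zero. For strictly convex quadratics, they prove that the resulting step is nonzero and is a descent direction [2, Theorem 4.1 and Corollary 4.2]. These results do not quantify the decrease, and the corrective loop may solve $n$ linear systems.

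Several devices make block methods globally convergent. Finite termination can be enforced by single-index pivots [7], auxiliary subproblems [3], recursion [6] or randomization [5]. Keskar, Nocedal, Oztoprak and Wächter [8] retain the loop of [2] and obtain a linear rate from a proximal gradient safeguard, but their iterates need not be subspace minimizers. Consistency and decrease are obtained together by the minor cycles of Lawson and Hanson [9] and Wolfe [16], and by the framework of Fujishige, Kitahara and Végh [4], which is the closest earlier work. There the bound is again $n$ subspace steps per iteration [4, Theorem 3.1]. One can also run a first-order method until it identifies $\operatorname{sgn}x^*$. The bounds for this approach [12] depend on the strict complementarity margin and on the smallest nonzero $|x_i^*|$, and both can be arbitrarily small.

This paper makes two contributions. The first is a corrective cycle whose length is logarithmic instead of linear (Theorem 3.2). Under (1.2), it returns a consistent point that retains a fraction $1-\eta$ of the available decrease, for any $\eta\in(0,1)$. It uses $O(\log 2r)$ corrections, one subspace minimization, and

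$$O\big(\sqrt\kappa\,[\log(2\kappa)\log(2r)+\log(1/\eta)]\big)$$

gradient evaluations. Here $r\le n$ is the number of nonzeros (taken to be at least one) of the minimizer over the region being searched. To our knowledge, no earlier procedure guarantees a consistent decrease with a number of evaluations that is logarithmic in the dimension and independent of all margins. Repeating the cycle gives a linearly convergent method that terminates finitely, with no line search or backup rule (Corollary 3.3).

The second contribution is a lower bound for deterministic first-order methods (Theorem 4.1). For fixed $\eta$, $\kappa\ge2$ and large $n$, it matches the upper bound to within a factor $O(\log\kappa)$. We also show that such methods need order $n$ evaluations to find the optimal pattern (Proposition 4.2), so the upper bound could not have been obtained through identification.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|x\|_0$ is the number of nonzeros of $x$, $e$ is the vector of ones, and $e_i$ is a coordinate vector. For an index set $V$, the vector $x_V$ agrees with $x$ on $V$ and is zero elsewhere. The directional derivative is $D\phi(x;d)$.

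## 2 The Corrected Block Active-Set Method (CBAS)

We begin by recalling Algorithm 4.1 of [2], which applies to $f(x)=\frac12x^TQx+q^Tx$ with $Q$ symmetric positive definite. It maintains an iterate $x^k$ and a pattern $s$, initially $\operatorname{sgn}x^0$. With $w=\nabla f(x^k)$, an iteration first makes the simultaneous updates

$$s_i\leftarrow\begin{cases}0&\text{if }s_ix_i^k<0,\\ -\operatorname{sgn}w_i&\text{if }s_i=0\text{ and }|w_i|\ge\mu,\\ s_i&\text{otherwise.}\end{cases} \tag{2.1}$$

It then computes $x[s]$ and resets $s_i$ to zero for every $i$ with $x_i^k=0$ and $s_ix[s]_i<0$. This correction is repeated until no such index remains, and the last $x[s]$ becomes $x^{k+1}$.

The following examples, which are constructed in the Appendix, show that the guarantees we seek require a change in this mechanism.

**Proposition 2.1** *(a) For every $n\ge2$, there are problems with condition number arbitrarily close to one on which an iteration of CBAS makes $n-1$ corrections.*

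*(b) There is a problem with $n=5$, in which $Q$ is a symmetric positive definite M-matrix, and a starting point from which CBAS cycles.*

The possibility of cycling is mentioned in [2], without an example.

## 3 A New Corrective Mechanism

A *region* is a product $\Omega=\Omega_1\times\dots\times\Omega_n$ in which each factor is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. Orthant faces are regions, and so is $\mathbb R^n$. The free set of $\Omega$ is $F(\Omega)=\{i:\Omega_i\ne\{0\}\}$. We let $u(\Omega)$ be the minimizer of $\phi$ over $\Omega$, and $\phi_\Omega$ its value. Strong convexity gives

$$m\|y-u(\Omega)\|^2\le2(\phi(y)-\phi_\Omega),\qquad y\in\Omega. \tag{3.1}$$

As in [2], a *correction* fixes a set $V\subseteq F(\Omega)$ of variables at zero. We denote the resulting region by $\Omega\ominus V$. Its effect is bounded by the following estimate, of a type familiar from sparse approximation; see, e.g., [17].

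**Lemma 3.1** *Let $u=u(\Omega)$ and $u'=u(\Omega\ominus V)$. Then*

$$m\|u'-u\|^2\le2(\phi(u')-\phi(u))\le L\|u_V\|^2 .$$

**Proof.** The first inequality is (3.1). Optimality of $u$ implies $u_i\nabla_if(u)+\mu|u_i|=0$ for every $i$. Since $u-u_V\in\Omega\ominus V$, it follows from (1.2) that

$$\phi(u')\le\phi(u-u_V)\le\phi(u)-\nabla f(u)^Tu_V-\mu\|u_V\|_1+\tfrac L2\|u_V\|^2=\phi(u)+\tfrac L2\|u_V\|^2.\qquad\square$$

We need two standard facts about first-order steps. The first concerns the soft-thresholding point

$$\bar x=\operatorname{argmin}_z\ \nabla f(x)^T(z-x)+\tfrac L2\|z-x\|^2+\mu\|z\|_1 .$$

If the region $\Omega$ contains $x$ and $\bar x$, then $\Delta=\phi(x)-\phi(\bar x)$ satisfies

$$\Delta\le\phi(x)-\phi_\Omega\le\phi(x)-\phi(x^*)\le\kappa\Delta. \tag{3.2}$$

Only the last inequality needs justification. By (1.2), $\phi(\bar x)\le\phi(z)+\frac{L-m}2\|z-x\|^2$ for all $z$. For $z=x+(x^*-x)/\kappa$, strong convexity bounds the right side by $\phi(x)-(\phi(x)-\phi(x^*))/\kappa$.

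For the second fact, call $y\in\Omega$ a *$\gamma$-solution on $\Omega$* if $\phi(y)\le\phi_\Omega+\gamma$. Let $u=u(\Omega)$. One proximal gradient step on $\Omega$ from $z$, with steplength $1/L$, gives $z^0$ with $\phi(z^0)-\phi_\Omega\le\frac L2\|z-u\|^2$ [1, Theorem 10.21]. A further $t$ steps of the accelerated method V-FISTA give [1, Theorem 10.42]

$$\phi(z^t)-\phi_\Omega\le(1-\kappa^{-1/2})^t\big(\phi(z^0)-\phi_\Omega+\tfrac m2\|z^0-u\|^2\big).$$

By (3.1), the last factor is at most $L\|z-u\|^2$. Therefore, if $m\|z-u\|^2\le R$ and $\gamma\le R$, a $\gamma$-solution is obtained with

$$1+\lceil\sqrt\kappa\,\ln(\kappa R/\gamma)\rceil \tag{3.3}$$

gradient evaluations.

We can now explain the strategy. The point $u(\Omega)$ is always consistent, but an approximation reveals only the signs of its large components. It is natural to fix the small components at zero. Doing so perturbs the minimizer, however, and may make other components small, so that the process continues one variable at a time.

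We avoid this by *postponing* corrections. The algorithm maintains an upper bound $N_j$ on the number of components below a threshold, and inspects a much smaller threshold. If many components lie below the smaller one, they are fixed at zero, and they are too small to create as many new small components. If only a few do, nothing is fixed, and lowering the threshold reduces the count by itself. In both cases $N_j$ decreases by a constant factor.

The use of first-order steps to select a subspace is well established [2, 15], and separating variables by gaps in magnitude is reminiscent of the layers of Vavasis and Ye [14]. The new element is the postponement rule in Step 2d and the count that it maintains.

---

**Algorithm 3.1: Corrective Cycle with Postponement for Problem (1.1)**

Given $x\ne x^*$, a region $\Omega$ containing $x$ and $\bar x$, and $\eta\in(0,1)$, set $\epsilon_0=\eta\Delta$.

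1. Compute an $\epsilon_0/(200\kappa)$-solution $y$ on $\Omega$. By sorting, find a set $V\subseteq F(\Omega)$ of largest cardinality with $\|y_V\|^2\le\epsilon_0/(100L)$. Set $\Omega^0=\Omega\ominus V$ and $N_0=|F(\Omega^0)|$.

2. **for** $j=0,1,\dots$

   2a) Compute an $\epsilon_j/(200\kappa)$-solution $y^j$ on $\Omega^j$.

   2b) If $N_j<1$, set $s=\operatorname{sgn}y^j$ and go to Step 3.

   2c) Set $\tau_j=\sqrt{\epsilon_j/(25LN_j)}$ and $V_j=\{i\in F(\Omega^j):|y^j_i|<2\tau_j\}$.

   2d) If $|V_j|\ge N_j/2$, set $\Omega^{j+1}=\Omega^j\ominus V_j$. Otherwise set $\Omega^{j+1}=\Omega^j$.

   2e) Set $N_{j+1}=3N_j/4$ and $\epsilon_{j+1}=3\epsilon_j/(100\kappa)$.

   **end(for)**

3. Return $x^+=x[s]$.

---

The approximate solutions are computed by the method leading to (3.3), with the values of $R$ given at the end of the proof below. The first computation starts from $x$. Each later one starts from the preceding approximate solution, with the newly fixed components set to zero.

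**Theorem 3.2** *Suppose that (1.2) holds, and let $r=\max\{1,\|u(\Omega)\|_0\}$. Then Algorithm 3.1 has the following properties.*

*(i) The point $x^+$ is consistent, belongs to $\Omega$, and has at most $r$ nonzeros.*

*(ii) It satisfies $\phi(x^+)-\phi_\Omega\le\eta(\phi(x)-\phi_\Omega)$. Moreover, for $d=x^+-x$,*

$$D\phi(x;d)+\tfrac m2\|d\|^2\ \le\ \phi(x^+)-\phi(x)\ \le\ -\frac{1-\eta}{\kappa}\,(\phi(x)-\phi(x^*))\ <\ 0. \tag{3.4}$$

*(iii) Steps 1 and 2 make at most $2+\log_{4/3}r$ corrections. The number of gradient evaluations before Step 3 is at most*

$$4\,(3+\log_{4/3}r)\sqrt\kappa\,\ln(19\kappa)+\sqrt\kappa\,\ln(1/\eta). \tag{3.5}$$

**Proof.** By (3.2), $\epsilon_0>0$. Write $u=u(\Omega)$, $u^j=u(\Omega^j)$ and $F_j=F(\Omega^j)$. Let $J$ be the first index with $N_J<1$. By (3.1),

$$\|y-u\|^2\le\frac{\epsilon_0}{100L},\qquad\|y^j-u^j\|^2\le\frac{\epsilon_j}{100L}\quad(0\le j\le J). \tag{3.6}$$

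Consider Step 1. By (3.6), the set $\{i\in F(\Omega):u_i=0\}$ satisfies the norm condition imposed on $V$. Hence $N_0\le\|u\|_0\le r$, and $J\le1+\log_{4/3}r$. Also $\|u_V\|\le\|y_V\|+\|y-u\|$, so that $L\|u_V\|^2\le\epsilon_0/25$. Lemma 3.1 and (3.6) give

$$\phi(u^0)-\phi_\Omega\le\epsilon_0/50,\qquad m\|y-u^0\|^2\le\big(\tfrac1{10}+\tfrac15\big)^2\epsilon_0\le\epsilon_0. \tag{3.7}$$

If $N_0=0$, then $J=0$ and $x^+=u^0=0$, so (i) holds. Suppose that $N_0\ge1$, and define

$$\delta_j=\sqrt{\epsilon_j/(mN_j)},\qquad n_j=|\{i\in F_j:|u_i^j|<\delta_j\}|.$$

Steps 2c and 2e, together with (3.6), show that for $j<J$,

$$\delta_{j+1}=\tau_j,\qquad\delta_j=5\sqrt\kappa\,\tau_j,\qquad\|y^j-u^j\|^2\le\tau_j^2N_j/4. \tag{3.8}$$

We prove by induction that

$$n_j\le N_j\qquad(0\le j\le J), \tag{3.9}$$

and, along the way, that for $j<J$,

$$\phi(u^{j+1})-\phi(u^j)\le\tfrac8{25}\epsilon_j,\qquad m\|y^j-u^{j+1}\|^2\le\epsilon_j. \tag{3.10}$$

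Since $N_0=|F_0|$, (3.9) holds for $j=0$. Assume that it holds for some $j<J$.

*Case 1: $|V_j|<N_j/2$.* Here $u^{j+1}=u^j$, and (3.10) follows from (3.6). An index $i\in F_j\setminus V_j$ with $|u_i^j|<\tau_j$ has $|y_i^j-u_i^j|>\tau_j$. By (3.8), there are at most $N_j/4$ such indices. Thus

$$n_{j+1}\le|V_j|+N_j/4\le N_{j+1}.$$

*Case 2: $|V_j|\ge N_j/2$.* By (3.8) and the definition of $V_j$,

$$\|u^j_{V_j}\|\le2\tau_j\sqrt{|V_j|}+\tfrac12\tau_j\sqrt{N_j}\le\big(2+\tfrac1{\sqrt2}\big)\tau_j\sqrt{|V_j|}.$$

Squaring and applying Lemma 3.1, we obtain

$$\|u^j_{V_j}\|^2\le8\tau_j^2|V_j|,\qquad\|u^{j+1}-u^j\|^2\le8\kappa\tau_j^2|V_j|. \tag{3.11}$$

Let $B=\{i\in F_j:|u_i^{j+1}|<\tau_j\}$. Since $u^{j+1}$ vanishes on $V_j$, we have $|B|=|V_j|+n_{j+1}$. By the induction hypothesis, at most $N_j$ indices in $B$ have $|u_i^j|<\delta_j$. Each of the others satisfies

$$|u_i^{j+1}-u_i^j|>\delta_j-\tau_j\ge4\sqrt\kappa\,\tau_j,$$

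and by (3.11) there are at most $|V_j|/2$ of these. Therefore $|V_j|+n_{j+1}\le N_j+|V_j|/2$, which gives

$$0\le n_{j+1}\le N_j-|V_j|/2\le N_{j+1}.$$

This also shows that $|V_j|\le2N_j$. Consequently $L\|u^j_{V_j}\|^2\le16L\tau_j^2N_j=\frac{16}{25}\epsilon_j$. Lemma 3.1 yields the first inequality in (3.10) and, with (3.6),

$$m\|y^j-u^{j+1}\|^2\le\big(\tfrac1{10}+\tfrac45\big)^2\epsilon_j\le\epsilon_j.$$

The induction is complete.

Since $n_J$ is an integer and $N_J<1$, we have $n_J=0$. That is, $|u_i^J|\ge\delta_J$ for all $i\in F_J$. By (3.6) and $N_J<1$, we also have $\|y^J-u^J\|<\delta_J$. Hence $s=\operatorname{sgn}u^J$, and the support of $s$ is $F_J$. Near $u^J$, the region $\Omega^J$ coincides with the subspace in (1.3), and $\phi$ coincides on it with the objective in (1.3). Thus $u^J$ is a local minimizer of that strictly convex problem, and $x^+=x[s]=u^J$. This proves (i).

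From (3.7), (3.10) and $\epsilon_{j+1}\le\frac3{100}\epsilon_j$,

$$\phi(x^+)-\phi_\Omega\le\Big(\frac1{50}+\frac8{25}\cdot\frac{100}{97}\Big)\epsilon_0\le\eta\Delta .$$

Together with (3.2), this gives the first statement in (ii) and the second inequality in (3.4). The first inequality in (3.4) follows from strong convexity of $\phi$.

Finally, there are at most $J+1$ corrections and $J+2$ approximate solves. In Step 1, (3.1) and (3.2) allow $R=2\kappa\Delta$ in (3.3), so that $\kappa R/\gamma=400\kappa^3/\eta$. In Step 2a, setting the newly fixed components to zero does not increase the distance to $u^j$. By (3.7) and (3.10), we may therefore take $R=\epsilon_0$ for $j=0$ and $R=\epsilon_{j-1}$ for $j\ge1$. In both cases,

$$\kappa R/\gamma\le\tfrac{20000}3\kappa^3\le(19\kappa)^3 .$$

Each solve thus costs at most $2+3\sqrt\kappa\ln(19\kappa)\le4\sqrt\kappa\ln(19\kappa)$ evaluations, plus $\sqrt\kappa\ln(1/\eta)$ for the first. The gradient needed for $\bar x$ is the first one used in Step 1. This proves (iii). $\square$

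When $f$ is quadratic, a gradient evaluation is a product with $Q$, and Step 3 is one linear system of order at most $r$.

### 3.1 A Finitely Terminating Method

Let $x^0$ be consistent, for example $x^0=0$. As long as $x^k\ne x^*$, let $x^{k+1}$ be the output of Algorithm 3.1 at $x^k$, with (1.3) solved exactly.

We consider two choices of region. One is $\mathbb R^n$. The other is the orthant face given by the CBAS prediction (2.1), applied to $s=\operatorname{sgn}x^k$. This face contains $x^k$ and $\bar x^k$. Indeed, at a consistent point the soft-thresholding step leaves the nonzero components unchanged, and it moves a zero component only if $|w_i|>\mu$, in the direction $-\operatorname{sgn}w_i$. With this second choice, the method is CBAS with its corrective loop replaced.

**Corollary 3.3** *Suppose that (1.2) holds, and let $G_k=\phi(x^k)-\phi(x^*)$ and $r^*=\|x^*\|_0$.*

*(a) With the region $\mathbb R^n$, we have $G_{k+1}\le\eta G_k$. If $\eta\le1/(2\kappa)$, the method reaches $x^*$ in at most $r^*$ iterations.*

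*(b) With the CBAS prediction, we have $G_{k+1}\le(1-(1-\eta)/\kappa)G_k$, and the method reaches $x^*$ in at most $r^*\lceil\kappa\ln(2\kappa)/(1-\eta)\rceil$ iterations.*

The passage from a linear rate to finite termination follows known lines; compare the proximity argument in [4] and the counting of decreasing subset sums in [13].

**Proof.** The rates follow from Theorem 3.2(ii). They imply $G_{k+\ell}\le G_k/(2\kappa)$, with $\ell=1$ in (a) when $\eta\le1/(2\kappa)$, and $\ell=\lceil\kappa\ln(2\kappa)/(1-\eta)\rceil$ in (b).

Let $A^k=\{i:x_i^k=0\}$ and $a_k=\|x^*_{A^k}\|^2$. With $s=\operatorname{sgn}x^k$, we have $\phi(z)\ge f(z)+\mu s^Tz$ for all $z$, with equality at $x^k=x[s]$. Hence $x^k=u(\mathbb R^n\ominus A^k)$, and Lemma 3.1 gives

$$ma_k\le m\|x^k-x^*\|^2\le2G_k\le La_k.$$

It follows that $a_{k+\ell}\le a_k/2$, and that $a_k=0$ implies $x^k=x^*$.

Let $b_1\le\dots\le b_{r^*}$ be the nonzero values $(x_i^*)^2$, and let $S_l=b_1+\dots+b_l$, with $S_0=0$. A positive $a_k$ is the sum of a subset of these values. If $S_{l-1}<a_k\le S_l$, the subset contains an index at least $l$, so $a_k\ge b_l$. Therefore $a_k\in(S_l/2,S_l]$. Each of these $r^*$ intervals contains at most one of $a_0,a_\ell,a_{2\ell},\dots$, and so the method stops by iteration $r^*\ell$. $\square$

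## 4 Lower Bounds on the Cost of a Correct Prediction

The optimality gap can be halved with a number of gradient evaluations that does not depend on $n$. We now show that this is no longer possible when consistency is required.

In this section, a *method with $T$ evaluations* is any deterministic procedure that receives $n,m,L,\mu$ and $x^0$, evaluates $(f,\nabla f)$ at $T$ adaptively chosen points $x^0+d^1,\dots,x^0+d^T$, and returns a pattern $s$. No restriction is placed on its other computations. Our constructions use the resisting oracle of Nemirovsky and Yudin [10] and Nesterov's tridiagonal matrix [11]. The additional difficulty is that the method chooses the subspace on which its answer is tested.

Let $m=1$, $L=\kappa>1$, $\mu=2\kappa$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $p\ge2$, let $A$ be the $p\times p$ tridiagonal matrix with diagonal $(2,\dots,2,2-\rho)$ and off-diagonal entries $-1$, and set $H=I+\frac{\kappa-1}4A$. Gershgorin's theorem gives $I\preceq H\preceq\kappa I$. From $(1-\rho)^2=4\rho/(\kappa-1)$, one verifies that $h=H^{-1}e_1$ has components

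$$h_j=4\rho^j/(\kappa-1).$$

Given a matrix $W=[v_1,\dots,v_p]$ with orthonormal columns and $v_1=e_1$, define

$$Q=I+W(H-I)W^T,\qquad f(x^0+d)=\tfrac12d^TQd-(e_1+\mu e)^Td. \tag{4.1}$$

Then $I\preceq Q\preceq\kappa I$, $Q^{-1}=I+W(H^{-1}-I)W^T$, and $Q^{-1}e_1=Wh$.

**Theorem 4.1** *Let $\kappa>1$, $n\ge\kappa^{30}$ and $T+2\le(\sqrt\kappa-1)(\ln n)/16$. For every method with $T$ evaluations, there are a quadratic problem with $I\preceq Q\preceq\kappa I$ and a consistent, nonoptimal $x^0$ for which the returned pattern $s$ is inconsistent or satisfies $\phi(x[s])\ge\phi(x^0)$.*

**Proof.** Set $p=T+2$ and $M=h_p/(3\sqrt{2p})$. Since $\|h\|\le1$, we have $M\le1$.

We first record a consequence of the hypotheses. From $\ln(1/\rho)\le2/(\sqrt\kappa-1)$ we get $\rho^{-4p}\le\sqrt n$. From $(\ln n)^3\le256\,n^{1/4}$ we get $16\kappa^6p^3\le\kappa^{15/2}n^{1/4}\le\sqrt n$. Thus $n\ge16\kappa^6p^3\rho^{-4p}$, and

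$$5\kappa\sqrt{\frac{2p}n}\le\frac{5\sqrt2}4\,\frac{\rho^{2p}}{p\kappa^2}<\frac{16}9\,\frac{\rho^{2p}}{p\kappa^2}<2M^2. \tag{4.2}$$

In particular, $n\ge4p$ and $4/M^2\le\sqrt n\le n/2$.

Let $x^0=M(e-e_1)$. Because $\nabla f(x^0)=-e_1-\mu e$, this point is consistent and nonoptimal for every choice of $W$.

We choose the columns of $W$ as the method runs. After the $t$-th query, take a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t,d^1,\dots,d^t$, with

$$\|v_{t+1}\|_\infty\le\sqrt{2/n}. \tag{4.3}$$

To obtain one, intersect $[-1,1]^n$ with these $2t$ orthogonality constraints. A vertex of the resulting polytope has at least $n-2t\ge n/2$ components equal to $\pm1$, and normalizing it gives (4.3). All later columns will also be orthogonal to $d^t$. Since $H$ is tridiagonal, $Qd^t$ depends only on $v_1,\dots,v_{t+1}$, so the query can be answered.

When the method returns $s$, only $v_p$ remains to be chosen. It must be orthogonal to the $2p-3$ vectors $v_1,\dots,v_{p-1},d^1,\dots,d^T$. Let $Z=\{i:s_i=0\}$. If $|Z|>4/M^2$, take any such unit vector. Otherwise at least $2p$ indices lie outside $Z$, and we take $v_p$ supported on $2p$ of them. After a change of sign if necessary, there is then an index $i$ with

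$$(v_p)_i\le-1/\sqrt{2p},\qquad i\notin Z,\quad i\ne1. \tag{4.4}$$

Suppose that $s$ is consistent and that $x[s]=x^0+d$ has a lower objective value than $x^0$. Since $x^0\ge0$, (4.1) gives

$$0>\phi(x^0+d)-\phi(x^0)\ge\tfrac12\|d\|^2-d_1.$$

Hence $d_1>0$ and $\|d\|<2$. It follows that $1\notin Z$, that $d_l=-M$ for $l\in Z$, and that $|Z|\le4/M^2$. Thus (4.4) applies.

For $l\notin Z$, stationarity in (1.3) reads $(Qd-e_1)_l=\mu(1-s_l)$. The left side is at most $2\kappa+1<2\mu$, so $s_l=1$. Therefore $Qd=e_1+\lambda$, where $\lambda=(Qd)_Z$ and $\|\lambda\|\le2\kappa$. Consequently,

$$d=Wh+\lambda+W(H^{-1}-I)W^T\lambda .$$

The columns $v_1$ and $v_p$ vanish on $Z$, and the others satisfy (4.3). Together with (4.4) and $\|h\|\le1$, this yields

$$\|W^T\lambda\|\le\sqrt{\frac{2p|Z|}n}\,\|\lambda\|\le\frac{4\kappa}M\sqrt{\frac{2p}n},\qquad(Wh)_i\le-3M+\sqrt{\frac{2p}n}.$$

Since $\lambda_i=0$ and $\|H^{-1}-I\|\le1$, we conclude from (4.2) that

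$$x[s]_i=M+d_i\le-2M+\frac{5\kappa}M\sqrt{\frac{2p}n}<0.$$

This contradicts consistency, because $s_i=1$. $\square$

Steps 1 and 2 of Algorithm 3.1, with $\Omega=\mathbb R^n$ and $\eta=1/2$, form a method in the above sense, with one further evaluation for $\phi(\bar x)$. Hence, for each fixed $\kappa>1$, the worst-case number of evaluations needed to find a consistent pattern that decreases $\phi$ is $\Theta(\log n)$. Finding the optimal pattern is exponentially more expensive.

**Proposition 4.2** *If $\kappa>1$ and $n\ge3T+2$, no method with $T$ evaluations returns $\operatorname{sgn}x^*$ for all quadratic problems with $I\preceq Q\preceq\kappa I$ and all starting points.*

**Proof.** Use (4.1) with $p=2T+2$, $v_p=e_2$ and $x^0=2(e-e_2)$. After the $t$-th query, choose orthonormal vectors $v_{t+1}$ and $v_{p-t}$ that are orthogonal to the $2t$ earlier columns and to $d^1,\dots,d^t$. This is possible because $n\ge3t+2$, and it determines $Qd^t$.

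Every $W^Td^t$ vanishes in positions $T+1$ and $T+2$. Reversing the signs of $H_{T+1,T+2}$ and $H_{T+2,T+1}$ therefore changes none of the answers. This modification is a similarity by a diagonal sign matrix, so it preserves the spectrum and replaces $h_p$ by $-h_p$.

In both problems, $x[e]=x^0+Q^{-1}e_1$. Its second component is $h_p$ in the first problem and $-h_p$ in the second, while its other components are at least one. Thus $\operatorname{sgn}x^*=e$ for exactly one of two problems that the method cannot distinguish. $\square$

## 5 Final Remarks

Postponing corrections until enough small components have accumulated reduces the worst-case length of a corrective cycle from linear to logarithmic. It also strengthens the descent property of [2] to a nearly optimal decrease at the unit step, with all signs correct, for any smooth, strongly convex $f$.

The result has three limitations. First, the cycle requires the constants $m$ and $L$, unlike the methods of [2, 4], and it does not cover singular Hessians, as [4] does. Second, each round uses $O(\sqrt\kappa\log2\kappa)$ gradient evaluations, so direct subspace solves may be cheaper for very ill-conditioned problems. We have not tested the method numerically. Third, a factor $\log\kappa$ separates the leading terms of our upper and lower bounds, and we do not know which of the two can be improved.

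## 6 Appendix: Proof of Proposition 2.1

**(a)** Let $0<\beta<1$ and $b=2/\beta$. Let $U$ be upper triangular, with unit diagonal and all entries above the diagonal equal to $-\beta$. Define $c_1=b^{n+1}$ and $c_j=-b^j$ for $j\ge2$, and set

$$Q=(UU^T)^{-1},\qquad g=U^{-T}c,\qquad q=-g-\mu e,\qquad x^0=0 .$$

Then $Q\to I$ as $\beta\to0$. Since $g_j=c_j+\beta\sum_{l<j}g_l$ and $\beta g_1=2b^n$, induction gives $g>0$. Thus (2.1) predicts $s=e$.

The leading $j\times j$ block of $Q$ is $(U_jU_j^T)^{-1}$, where $U_j$ is the leading block of $U$. If the free set is $\{1,\dots,j\}$, it follows that

$$x[s]_i=c_i-\beta\sum_{l=i+1}^jc_l,\qquad i\le j .$$

For $j\ge2$, this is negative when $i=j$ and positive when $i<j$. The loop therefore removes the indices $n,n-1,\dots,2$, one at a time.

**(b)** Let $\mu=1$, $Q=41I-8ee^T\in\mathbb R^{5\times5}$ and $q=(-8,-4,0,4,8)^T$. The matrix $Q$ has eigenvalues $1$ and $41$ and negative off-diagonal entries. From $x^0=(1,1,-1,-1,-1)^T$, CBAS generates the following iterates $x^k=x[s]$, as substitution confirms.

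| $k$ | $s$ | $41\,x^k$ | $Qx^k+q$ |
|---|---|---|---|
| 1 | $(1,1,-1,-1,-1)$ | $(15,11,9,5,1)$ | $(-1,-1,1,1,1)$ |
| 2 | $(1,1,0,0,0)$ | $\frac15(51,31,0,0,0)$ | $(-1,-1,-\frac{16}5,\frac45,\frac{24}5)$ |
| 3 | $(1,1,1,0,-1)$ | $\frac19(79,43,7,0,-47)$ | $(-1,-1,-1,\frac{20}9,1)$ |
| 4 | $(1,1,1,-1,-1)$ | $-(1,5,9,11,15)$ | $(-1,-1,-1,1,1)$ |

Every variable released from zero takes its predicted sign, so no correction is made. The problem and the algorithm are invariant under the map that reverses the order of the components and changes their signs. This map takes the first row of the table to the fourth. Hence iteration 7 repeats iteration 1, and the method cycles with period six. $\square$
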